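\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.3in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Rob}{\mathcal{R}}
\newcommand{\Stwo}{\Sigma_2^p}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Complexity of finding forall-exists robust optimal solutions in interval transportation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solution of an interval linear program is robust optimal in the sense of Hlad\'{\i}k if each choice of costs and matrix entries can be answered by an admissible right-hand side that makes it optimal. We show how hard such a solution is to find. Our lower bounds hold for transportation problems with $10\%$ tolerance in supplies and demands. With a single uncertain cost or a single uncertain edge, existence is NP-complete, connectedness of the robust solution set is PSPACE-complete, and this set can have the homotopy type of any finite simplicial complex. When all costs may vary by $10\%$, existence is $\Stwo$-complete. For $m$ suppliers, $n$ customers with positive demands and no uncertain edges, we give an exact method running in time $12^mn^{m-1}$ times a polynomial. Its exponent is optimal up to a constant factor under the Exponential Time Hypothesis. In the same setting, the largest number of components of the robust solution set is $\Theta(n^{m-1})$ for each fixed $m\geq3$.
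\end{abstract}

\section{Introduction}

Interval linear programming describes each inexact coefficient by a range of values. Some ranges express uncertainty, while others express the freedom of the decision maker, and the two roles are distinguished by quantifiers. Hlad\'{\i}k \cite{Hla2016} quantified the costs and the matrix universally and the right-hand side existentially, with the transportation problem as his main application. He gave an exact test of robustness for a given point, but only a heuristic for finding a robust point. He remarked that the search may be difficult, showed that the robust solutions can form a disconnected set, and asked how many components this set can have.

Testing a given point is co-NP-complete \cite{Hla2012}, and several neighbouring problems are known to be hard. With an interval right-hand side, it is NP-hard to compute the interval hull of all optimal solutions \cite{GarHla2019}, or the worst optimal value of a network flow problem \cite{Hop2022}. Closest to our first result, Disser and Skutella \cite{DisSku2019} proved, by a reduction from Partition, that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc. For the complexity of other robust models, in particular for the class $\Stwo$ on the second level of the polynomial hierarchy, see \cite{GruWul2025,PosKur2026,Woe2021}. To our knowledge, the complexity of the existence problem in the model of \cite{Hla2016} has not been determined, even for general linear programs.

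We determine it, and the hard instances are transportation problems with the percentages used in the examples of \cite{Hla2016}. If the costs and the matrix are exact, then the heuristic of \cite{Hla2016} is exact too. Section~\ref{sOne} shows that one uncertain cost or edge already makes existence NP-complete and permits an arbitrary homotopy type of the solution set. Section~\ref{sAll} shows that a common relative uncertainty of all costs makes existence $\Stwo$-complete. It also shows that, unless $\mathrm{P}=\mathrm{NP}$, the largest uncertainty that some solution withstands cannot be approximated in polynomial time within any factor. Section~\ref{sFew} treats problems with few suppliers, positive demands and no uncertain edges. There we replace the heuristic by an exact method, prove a conditional lower bound on the running time, and find the order of the largest number of components.

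\paragraph*{Notation.}
Intervals and interval vectors are written as $\iv{c}=[\ul{c},\ol{c}]$, and $c^c$ is the midpoint. All input data are rational. A CNF formula has at least one clause, and each clause is a nonempty set of literals of distinct variables. The Exponential Time Hypothesis (ETH) says that 3-SAT with $N$ variables requires time $2^{\Omega(N)}$. Section numbers of \cite{Hla2016} refer to its arXiv version.

\paragraph*{Problem formulation.}
Let $\iv{A}$, $\iv{b}$ and $\iv{c}$ be given. A vector $x$ is \emph{robust} if for all $A\in\iv{A}$ and $c\in\iv{c}$ there is $b\in\iv{b}$ for which $x$ solves
$$
\min c^Tx\st Ax=b,\ x\geq0.
$$
We denote the set of robust vectors by $\Rob$. The \emph{existence problem} asks whether $\Rob\neq\emptyset$.

By \cite[Section~2]{Hla2016}, the set $\Rob$ is the union of the polyhedra
$$
\{x\geq0;\ \ol{A}x\leq\ol{b},\ \ul{A}x\geq\ul{b},\ x_j=0\mbox{ for }j\notin J\}
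$$
over the index sets $J$ that pass an optimality test. The test requires infeasibility of one explicit linear system for each sign vector in $\{\pm1\}^J$. The sign of a variable matters only if its cost or its column is uncertain. By guessing $J$, we see that existence is in $\Stwo$, and that it is in NP if only one variable has an uncertain cost or column. Connectedness of $\Rob$ is connectedness of the intersection graph of the nonempty polyhedra above, so it is in PSPACE by Savitch's theorem. In our completeness results, only hardness thus needs a proof.

In a transportation problem, every pair $(i,j)$ of one of $m$ suppliers and one of $n$ customers is an \emph{edge} with a cost $c_{ij}\in\iv{c}_{ij}$. The constraints are
$$
\sum_{j}x_{ij}=a_i\in\iv{a}_i,\quad \sum_{i}x_{ij}=b_j\in\iv{b}_j,\quad x\geq0.
$$
An edge is \emph{uncertain} if the two ones in its column are replaced by $[0,1]$. Uncertain edges occur only in Section~\ref{sOne}.

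A \emph{plan} is a matrix $x\geq0$. It is \emph{admissible} if its row and column sums lie in $\iv{a}$ and $\iv{b}$. If $x_{ij}>0$, then the edge is \emph{used} and $i$ \emph{serves} $j$. A plan is \emph{optimal for $c$} if it is cheapest among the plans with the same sums. Without uncertain edges, the robust plans are the admissible plans that are optimal for every $c\in\iv{c}$.

By duality, $x$ is optimal for $c$ if and only if suppliers and customers have \emph{prices} $\pi$ with
\begin{align}\label{dual}
\pi(j)\leq\pi(i)+c_{ij}\ \mbox{ on all edges, with equality on the used ones.}
\end{align}
Equivalently, the suppliers have prices such that each customer $j$ is served only by suppliers minimizing $\pi(i)+c_{ij}$; we call them the \emph{best} suppliers of $j$. Two disjoint used edges $(i,j)$ and $(i',j')$ of an optimal plan satisfy the exchange inequality
\begin{align}\label{exch}
c_{ij}+c_{i'j'}\leq c_{ij'}+c_{i'j},
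\end{align}
and it is strict if the optimum is unique.

The problem has \emph{tolerance} $\tau$ if each $\iv{a}_i$ and $\iv{b}_j$ has the form $[(1-\tau)y,(1+\tau)y]$, where $y>0$ is the \emph{nominal amount} of the node. It has \emph{precision} $\delta$ if each $\iv{c}_{ij}$ has the form $[(1-\delta)y,(1+\delta)y]$, where $y>0$ is the \emph{nominal cost} of the edge. Throughout, we fix rationals $\delta\in(0,1)$, $\varepsilon\in(0,\frac12]$ and $\tau\in[\varepsilon,1-\varepsilon]$; the examples in \cite[Section~3.1]{Hla2016} use $\delta=\tau=0.1$. We put
$$
\kappa:=\frac{1+\delta}{1-\delta},\quad D:=\lceil 2/\varepsilon\rceil.
$$
Then precision $\delta$ means $\ol{c}_{ij}=\kappa\,\ul{c}_{ij}>0$ on all edges, and
\begin{align}\label{ineqD}
\tau D\geq2,\quad (1-\tau)D\geq2>1+\tau.
\end{align}

\section{One uncertain cost or edge}\label{sOne}

\subsection{The construction}

Let $\varphi$ be a CNF formula with $N$ variables and $M$ clauses. Let $X(\varphi)$ consist of the points $\zeta\in[-1,1]^N$ such that each clause contains a literal $z$ with $\zeta_z=1$ or a literal $\neg z$ with $\zeta_z=-1$. This set is a union of faces of the cube. Its vertices are the satisfying assignments, and it contains every edge of the cube that joins two of them.

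We build a transportation problem with the following nodes.
\begin{center}
\begin{tabular}{lc@{\qquad}lc}
\hline
supplier & nominal amount & customer & nominal amount\\
\hline
$s$, $s'$ & $1$ & $t$, $t'$ & $1$\\
$p_C$ for a clause $C$ & $ND$ & $q_z$ for a variable $z$ & $MD$\\
$u_\ell$ for a literal $\ell$ & $NMD^2$ & $v_\ell$ for a literal $\ell$ & $NMD^2$\\
\hline
\end{tabular}
\end{center}
The \emph{cheap} edges cost $19$. They are
\begin{gather*}
(s,t'),\quad (s',t),\quad (p_C,t'),\quad (s',q_z),\quad (u_\ell,v_\ell),\\
(p_C,v_\ell)\ \mbox{ for }\ell\in C,\qquad (u_\ell,q_z)\ \mbox{ for }\ell\in\{z,\neg z\}.
\end{gather*}
All other edges except $(s,t)$ cost $20$. For $(s,t)$ we consider two variants:
\begin{enumerate}[(a)]
\item its cost is $20\pm10\%$, that is, $[18,22]$;
\item its cost is $18$ and the edge is uncertain.
\end{enumerate}

\begin{lemma}\label{lemAvoid}
In both variants, a plan $x$ is robust if and only if it is admissible, $x_{st}=0$, and it is optimal for the problem in which $(s,t)$ is certain and costs $18$.
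\end{lemma}

\begin{proof}
(a) Let $x$ be robust. By \eqref{ineqD}, a supplier $p_C$ ships more than $t$ can receive, so some used edge is disjoint from $(s,t)$. If $x_{st}>0$, then \eqref{exch} fails for $c_{st}=22$, because $22+19>20+20$. Conversely, raising the cost of an unused edge preserves optimality.

(b) If both entries of the uncertain column are zero, then an optimal plan has $x_{st}=0$. Conversely, let $x$ have the stated properties. Take prices as in \eqref{dual} and shift them so that $\pi(s)=0$. Then $\pi(t)\leq18$. For entries $\alpha,\alpha'\in[0,1]$, the dual constraint of the uncertain column is $\alpha'\pi(t)-\alpha\pi(s)\leq18$, and it holds. Hence the same prices prove optimality in every scenario.
\end{proof}

The proof applies also when the two entries of the uncertain column are required to be equal.

\subsection{Topology of the robust solution set}

We use the following case of the Vietoris theorem of Smale \cite{Sma1957}, combined with Whitehead's theorem. If $P$ and $Q$ are finite unions of convex polytopes, then a continuous surjection $P\to Q$ whose fibres are convex polytopes is a homotopy equivalence.

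\begin{proposition}\label{propHom}
In both variants and for every tolerance $\tau\in[\varepsilon,1-\varepsilon]$, the set $\Rob$ is homotopy equivalent to $X(\varphi)$.
\end{proposition}

\begin{proof}
Subtracting $19$ from all costs does not change the optimal plans in Lemma~\ref{lemAvoid}. So let cheap edges cost $0$, let $(s,t)$ cost $-1$, and let the remaining edges cost $1$. Denote by $W$ the set of pairs $(x,\pi)$ such that $x$ is admissible, $x_{st}=0$, condition \eqref{dual} holds, and $\pi(t)=0$. Its projection to the plans is $\Rob$. We determine its projection $\Pi$ to the prices.

Let $(x,\pi)\in W$. Every node lies on a used edge, used edges have nonnegative costs, and no cost exceeds $1$. A supplier serving $t$ has price at most $0$, so all customers have prices at most $1$. The edge $(s,t)$ gives $\pi(s)\geq1$. A customer served by $s$ therefore has price at least $1$, so all suppliers have prices at least $0$. Looking at a used edge at each node, we see that all prices lie in $[0,1]$. In particular, $\pi(s)=1$. A used edge of cost $1$ must lead from price $0$ to price $1$, which yields the following rule.
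\begin{quote}
If a used edge starts at a positive price or ends at a price less than $1$, then it is cheap and its ends have equal prices.
\end{quote}
By the rule, $s$ serves $t'$ and $\pi(t')=1$. The cheap edges $(p_C,t')$ now give $\pi(p_C)=1$. By \eqref{ineqD}, the supplier $p_C$ serves a customer other than $t'$, so $\pi(v_\ell)=1$ for some $\ell\in C$. Symmetrically, $t$ is served by $s'$, whence $\pi(s')=0$ and $\pi(q_z)=0$. The customer $q_z$ has a supplier other than $s'$, so $\pi(u_\ell)=0$ for some $\ell\in\{z,\neg z\}$.

Finally, $\pi(v_\ell)\leq\pi(u_\ell)$ for every literal. If $\pi(u_\ell)>0$, then $u_\ell$ serves a cheap neighbour of the same price, and this can only be $v_\ell$. Thus $u_\ell$ and $v_\ell$ always have a common price $\pi_\ell\in[0,1]$, and
\begin{align}\label{prices}
\begin{gathered}
\pi(s)=\pi(t')=\pi(p_C)=1,\quad \pi(t)=\pi(s')=\pi(q_z)=0,\\
\max_{\ell\in C}\pi_\ell=1,\quad \min\{\pi_z,\pi_{\neg z}\}=0
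\end{gathered}
\end{align}
for all clauses $C$ and variables $z$.

Conversely, take any prices of this form. They satisfy the inequalities in \eqref{dual}. This is clear for $(s,t)$ and for the edges of cost $1$, and each cheap edge starts at price $1$, ends at price $0$, or joins equal prices. Ship the nominal amounts along $(s,t')$, $(s',t)$ and all $(u_\ell,v_\ell)$. Ship $ND$ from each $p_C$ to some $v_\ell$ with $\ell\in C$ and $\pi_\ell=1$. Ship $MD$ to each $q_z$ from some $u_\ell$ with $\ell\in\{z,\neg z\}$ and $\pi_\ell=0$. Each used edge is cheap and joins equal prices. Only the nodes $u_\ell$ and $v_\ell$ deviate from their nominal amounts, by at most $NMD\leq\tau NMD^2$, so the plan is admissible.

Hence $\Pi$ is described by \eqref{prices}, and $\zeta_z:=\pi_z-\pi_{\neg z}$ defines a homeomorphism of $\Pi$ onto $X(\varphi)$.

For an edge set $F$ not containing $(s,t)$, the pairs in $W$ with $x$ zero outside $F$ and with equality in \eqref{dual} on $F$ form a convex polytope. The set $W$ is the union of these polytopes. If either $x$ or $\pi$ is fixed, then the conditions on the other are linear. Therefore both $W\to\Rob$ and $W\to\Pi$ are homotopy equivalences.
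\end{proof}

\begin{proposition}\label{propOne}
Consider transportation problems with tolerance $\tau$ and a single uncertain cost, or with tolerance $\tau$, exact costs and a single uncertain edge. In each of the two classes:
\begin{enumerate}[(i)]
\item the existence problem is strongly NP-complete;
\item deciding whether $\Rob$ is connected is PSPACE-complete;
\item every finite simplicial complex is homotopy equivalent to some $\Rob$.
\end{enumerate}
\end{proposition}

\begin{proof}
The construction takes polynomial time and its numbers are polynomially bounded. The set $X(\varphi)$ is nonempty exactly when $\varphi$ is satisfiable, which proves (i). It is connected exactly when the satisfying assignments induce a connected subgraph of the cube. Deciding this is PSPACE-complete for 3-CNF formulas \cite{GopKol2009}, which proves (ii).

For (iii), let $\mathcal{K}$ be a complex with vertices $1,\dots,N$. Take the clause $z_1\vee\dots\vee z_N$, and the clause $\bigvee_{i\in S}\neg z_i$ for each non-face $S$. In the coordinates $y_i:=\zeta_{z_i}+1$, the set $X(\varphi)$ consists of the vectors $y\geq0$ with largest entry $2$ whose support is a face. The map $y\mapsto y/\sum_iy_i$ is a homeomorphism onto $\mathcal{K}$.
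\end{proof}

That the sets $X(\varphi)$ realize all finite homotopy types is known; see Schnider and Weber \cite{SchWeb2024}. What is new here is Proposition~\ref{propHom}.

\begin{example}
For $\varphi=(z_1\vee z_2\vee z_3)\wedge(\neg z_1\vee\neg z_2\vee\neg z_3)$, the set $X(\varphi)$ is a cycle of six edges of the cube. We obtain a problem with $10$ suppliers and $11$ customers whose robust plans form a set homotopy equivalent to a circle. In variant (a), each cost is $19$ or $20$, and just one of them may vary by $10\%$.
\end{example}

In these instances a given plan can be tested in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial heuristic can therefore produce a list of candidates that contains a robust plan whenever one exists. The nominal data do not depend on $\tau$. Taking $\varepsilon=0.01$, we get the same conclusion even if a robust plan exists with tolerance $1\%$ and the heuristic may use tolerance $99\%$.

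\section{Uncertainty in all costs}\label{sAll}

\subsection{Bounds on price differences}

We first show that uncertain costs can impose prescribed bounds
\begin{align}\label{bounds}
\pi(k)\leq\pi(i)+w_{ik},\quad i\neq k,
\end{align}
on the prices of suppliers. Suppose that we have $m\geq3$ suppliers, numbers $w_{ik}\geq0$, and some customers, called \emph{original}, whose costs have precision $\delta$. Let $L>0$ be an upper bound on these costs and on all $w_{ik}$, and put $H:=3L/(\kappa-1)$. For each supplier $k$ add a \emph{home} customer $h_k$ with costs
$$
\iv{c}_{kh_k}:=[H/\kappa,H],\qquad
\iv{c}_{ih_k}:=[H+w_{ik},\,\kappa(H+w_{ik})]\ \mbox{ for }i\neq k.
$$
These costs have precision $\delta$ as well.

\begin{lemma}\label{lemHome}
A plan with positive row and column sums is optimal for all $c\in\iv{c}$ if and only if
\begin{enumerate}[(i)]
\item each $h_k$ is served only by $k$, and
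\item for each choice of the costs of the original customers, there are prices satisfying \eqref{bounds} under which these customers are served only by their best suppliers.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an edge $(i,h_k)$ with $i\neq k$ \emph{foreign}. Suppose that a plan optimal for all $c$ uses such an edge and also an edge $(i',j)$ disjoint from it. Whether $j$ is an original or a home customer, we have
$$
\ul{c}_{ij}-\ol{c}_{i'j}\leq L,\qquad
\ul{c}_{i'h_k}-\ol{c}_{ih_k}\leq H+L-\kappa H=-2L.
$$
The four costs vary independently, so \eqref{exch} fails in some scenario. Thus a used foreign edge meets every used edge.

If a foreign edge $(i,h_k)$ is used, then all other suppliers consequently serve $h_k$, and all other customers are served by $i$. For $i'\notin\{i,k\}$, the edge $(i',h_k)$ is then used and foreign, and it is disjoint from the used edge $(i,h_i)$. This contradiction proves that (i) is necessary.

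Under (i), the optimality conditions at the home customers read
$$
\pi(k)\leq\pi(i)+c_{ih_k}-c_{kh_k},\quad i\neq k.
$$
The least value of $c_{ih_k}-c_{kh_k}$ is $w_{ik}$, and it is attained for all pairs in one scenario. So optimality for all $c$ is equivalent to (ii).
\end{proof}

All our original customers will be of one type. A \emph{link} with ends $i$ and $k$ is a customer $j$ for which we specify $\iv{c}_{ij}$ and $\iv{c}_{kj}$. Every other supplier gets the cost interval $[B,\kappa B]$, where $B$ exceeds $\ol{c}_{ij}$ by more than the largest bound in \eqref{bounds}. Under \eqref{bounds}, only the ends can be best suppliers of $j$. With $d:=c_{ij}-c_{kj}$, condition (ii) for a link says that no other supplier serves it and
\begin{align}\label{link}
\pi(k)-\pi(i)\geq d\ \mbox{ if $i$ serves $j$},\qquad
\pi(k)-\pi(i)\leq d\ \mbox{ if $k$ serves $j$}.
\end{align}
The values $d$ of different links vary independently.

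\subsection{Existence of a robust plan}

The next reduction encodes a quantified formula by links. The plan chooses which end serves some of the links, and the scenario chooses the sign of $d$ on the others. For the universal part we adapt two classical ideas, paths with forbidden pairs \cite{GabMah1976} and the hardness of negative cycles in mixed graphs \cite{ArkPap1985}.

\begin{proposition}\label{propSigma}
The existence problem is $\Stwo$-complete. This holds even for transportation problems with precision $\delta$, tolerance $\tau$ and no uncertain edges, whose nominal data come from a finite set depending only on $\delta$ and $\varepsilon$.
\end{proposition}

\begin{proof}
Given a 3-CNF formula $\varphi(y,z)$ in two groups of variables, it is $\Stwo$-complete to decide whether some assignment to $y$ makes $\varphi(y,\cdot)$ unsatisfiable \cite{Sto1976,Wra1976}.

\emph{A digraph.}
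The vertices of a digraph $G$ come in pairs of twins, and $\hat g$ denotes the twin of $g$. The two literals of each variable form a pair. There is a pair $o,\hat o$ for each occurrence $o$ of a literal in a clause. There are also vertices $g_0,\dots,g_r$ with isolated twins, where $r$ is the number of variables plus the number of clauses.

Each variable and each clause has its own stage, which consists of parallel directed paths from $g_{i-1}$ to $g_i$ for one $i$. The stage of a variable has one path for each of its two literals $\ell$. This path visits $\ell$ and then the vertices $\hat o$ for all occurrences $o$ of $\neg\ell$. The stage of a clause has one path for each occurrence $o$ in the clause, with $o$ as its only inner vertex. No arc joins twins.

A \emph{selection} is a set $O$ containing exactly one vertex of each pair. It is \emph{passable} if it contains all vertices of a path from $g_0$ to $g_r$. The pairs of literals of the variables $y$ are called \emph{free}, and the other pairs are called \emph{forced}. A selection \emph{extends} an assignment to $y$ if it contains its true literals.

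An assignment to $y$ has a passable extension if and only if $\varphi(y,\cdot)$ is satisfiable. Indeed, a path in an extension chooses a true literal for every variable, in agreement with $y$. It visits $\hat o$ for every false occurrence $o$, so it must use a true occurrence in each clause. Conversely, a satisfying assignment gives a path without twins, which can be completed to a selection.

\emph{Prices.}
The suppliers are the vertices of $G$. Put $w_{\hat gf}:=2$ for each arc $(g,f)$, put $w_{\hat g_rg_0}:=1$, and let all other bounds be $3$. For a selection $O$, consider \eqref{bounds} together with
\begin{align}\label{open}
\pi(g)-\pi(\hat g)\geq2,\quad g\in O.
\end{align}
If $O$ is passable, then this system is infeasible. Along each arc $(g,f)$ of the path we have $\pi(f)\leq\pi(\hat g)+2\leq\pi(g)$, so a solution would satisfy
$$
\pi(g_r)\leq\pi(g_0)\leq\pi(\hat g_r)+1\leq\pi(g_r)-1.
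$$
If $O$ is not passable, then the system has a solution with equalities in \eqref{open}. To see this, let $U$ be the set of vertices reachable from $g_0$ within $O$, with $U=\emptyset$ if $g_0\notin O$. Put
$$
(\pi(g),\pi(\hat g)):=(2,0)\ \mbox{ for }g\in U,\qquad
(\pi(g),\pi(\hat g)):=(3,1)\ \mbox{ for }g\in O\setminus U.
$$
The bounds equal to $3$ hold. The bound of an arc $(g,f)$ could fail only for $g\in U$ and $f\in O\setminus U$, which is impossible. The remaining bound holds because $\pi(g_0)\leq2$, and $g_r\notin U$ gives $\pi(\hat g_r)\geq1$.

\emph{The transportation problem.}
Join each pair of twins by a link whose costs from both ends are $[2/(\kappa-1),2\kappa/(\kappa-1)]$. Then $d$ ranges over $[-2,2]$. Add the home customers, each with nominal amount $D$. In a free pair, the link has nominal amount $2$ and each supplier has $D+1$. In a forced pair, the link has nominal amount $2D^2$ and each supplier has $D+D^2$. All numbers depend only on $\delta$ and $\varepsilon$.

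Let $x$ be robust. By Lemma~\ref{lemHome}, a supplier can serve only its home customer and its link. By \eqref{ineqD}, a supplier of a forced pair ships more than its home customer can receive, so each forced link is served by both ends. In each free pair, choose a literal that serves the link and declare it false. Let $O$ be any extension of this assignment to $y$. For each $g\in O$, the supplier $\hat g$ serves the link. Choose the upper cost for $\hat g$ and the lower cost for $g$. Then \eqref{link} implies \eqref{open}, so $O$ is not passable. Hence $\varphi(y,\cdot)$ is unsatisfiable.

Conversely, let $\varphi(y,\cdot)$ be unsatisfiable. Ship $D$ from each supplier to its home customer, $D^2$ from both ends to each forced link, and $2$ from the false literal to each free link. The plan is admissible since $\tau(D+1)\geq1$. We verify condition (ii) of Lemma~\ref{lemHome}. Suppose first that $d=\pm2$ on every forced link. The conditions \eqref{link} for these links are then the equalities in \eqref{open} on the forced pairs, for a suitable extension $O$ of $y$. This extension is not passable, so the prices constructed above satisfy them. They also satisfy \eqref{link} on the free links for all $d\in[-2,2]$. The vectors of values $d$ for which \eqref{bounds} and \eqref{link} are solvable form a convex set, so all other scenarios follow. The plan is robust.
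\end{proof}

Consequently, unless $\Stwo=\mathrm{NP}$, one cannot construct in polynomial time a mixed integer linear program that is feasible exactly when a robust plan exists. As in Section~\ref{sOne}, the answer for our instances is the same for all tolerances in $[\varepsilon,1-\varepsilon]$.

\subsection{Narrower cost intervals}

One might hope to find a plan that withstands at least a small part of the prescribed uncertainty. We show that this is hard too. The following observation will be used again in Section~\ref{sFew}.

\begin{lemma}\label{lemMid}
Let $x$ be optimal for all $c\in\iv{c}$. Let $x'$ have the same row and column sums and be optimal for $c^c$. Then $c^Tx'=c^Tx$ for all $c\in\iv{c}$. If all cost intervals have positive width, then $x'=x$.
\end{lemma}

\begin{proof}
The linear function $c\mapsto c^T(x'-x)$ is nonnegative on the box $\iv{c}$ and zero at its centre. Hence it is zero on the whole box.
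\end{proof}

\begin{proposition}\label{propGap}
Given the nominal data of a transportation problem without uncertain edges, it is NP-hard to distinguish the following cases:
\begin{enumerate}[(i)]
\item there is a robust plan for precision $\delta$ and tolerance $\tau$;
\item there is no robust plan for any precision in $(0,1)$ and any tolerance in $(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varphi$ be a CNF formula with variables $z_1,\dots,z_N$ and $M$ clauses. For each clause $C$ take two identical copies of a supplier $p_C$, each with nominal amount $N$. For each variable $z$ take two identical copies of a customer $q_z$, each with nominal amount $M$. For each literal $\ell$ take a supplier $u_\ell$ and a customer $v_\ell$, each with nominal amount $NMD$. The nominal costs are
\begin{itemize}
\item $1$ on all edges $(p_C,q_z)$ and $(u_\ell,v_\ell)$;
\item $2$ on $(p_C,v_\ell)$ for $\ell\in C$, and on $(u_\ell,q_z)$ for $\ell\in\{z,\neg z\}$;
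\item $\Lambda:=\lceil4(N+1)/(1-\delta)\rceil$ on the remaining edges, which we call \emph{expensive}.
\end{itemize}

Suppose that (ii) fails. By Lemma~\ref{lemMid}, some plan with positive sums is the unique optimum for the nominal costs, so \eqref{exch} is strict. It follows that the two copies of $p_C$ serve just one customer, the same for both. Likewise, the two copies of $q_z$ are served by just one supplier. No edge $(p_C,q_z)$ is used, since that copy of $q_z$ would be served by both copies of $p_C$. Thus $p_C$ serves some $v_{\ell(C)}$, and $q_z$ is served by some $u_{\lambda(z)}$. For all $C$ and $z$, the strict inequality \eqref{exch} gives
$$
c(p_C,v_{\ell(C)})+c(u_{\lambda(z)},q_z)<1+c(u_{\lambda(z)},v_{\ell(C)})\leq1+\Lambda.
$$
Each term on the left is $2$ or $\Lambda$, so both are $2$. Hence $\ell(C)\in C$ and $\lambda(z)\in\{z,\neg z\}$, and the first inequality gives $\ell(C)\neq\lambda(z)$. Declaring the literals $\lambda(z)$ false satisfies $\varphi$.

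Conversely, take a satisfying assignment. Ship $NMD$ along each $(u_\ell,v_\ell)$. Each copy of $p_C$ ships $N$ to $v_\ell$, where $\ell$ is the true literal of $C$ whose variable has the least index. Each copy of $q_z$ receives $M$ from $u_\ell$, where $\ell$ is the false literal of $z$. No sum deviates from its nominal amount by more than $2NM\leq\tau NMD$, and deviations occur only at the nodes $u_\ell$ and $v_\ell$. So the plan is admissible.

The used edges form disjoint stars covering all nodes, with centres $v_\ell$ for true $\ell$ and $u_\ell$ for false $\ell$. Fix costs within precision $\delta$. Those of the edges that are not expensive lie in $(0,4)$. Put $P_i:=4(N+2-i)$. Give price $P_i$ to the centre of the true literal of $z_i$, give price $0$ to the centres of false literals, and price the other nodes by equality on the used edges. All prices lie in $[0,4(N+1)]$, so the expensive edges satisfy \eqref{dual}. Any other unused edge starts in the star of the true literal of some $z_i$, at a price greater than $P_{i+1}\geq4$. It ends either in the star of a false literal, at a price less than $4$, or at the centre of a true literal of larger index, at a price at most $P_{i+1}$. So \eqref{dual} holds, and we are in case (i).
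\end{proof}

In particular, unless $\mathrm{P}=\mathrm{NP}$, the largest precision for which a robust plan exists cannot be approximated in polynomial time within any factor.

\section{Problems with few suppliers}\label{sFew}

\subsection{An exact method}

The hard instances above have many suppliers. If there are few, then a search over the bases of the midpoint problem is efficient. We use the fact that a nondegenerate dual transportation polyhedron has exactly $\binom{m+n-2}{m-1}\leq n^{m-1}$ vertices \cite{BalRus1984}.

\begin{proposition}\label{propAlg}
Consider a transportation problem without uncertain edges, with arbitrary intervals $\iv{a}$, $\iv{b}$ and $\iv{c}$ such that $\ul{b}>0$. One can find a robust plan, or decide that there is none, in time $12^m\binom{m+n-2}{m-1}$ times a polynomial in the input size. The set $\Rob$ has at most $3^{m-1}\binom{m+n-2}{m-1}$ components.
\end{proposition}

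\begin{proof}
Perturb $c^c$ lexicographically, so that the dual polyhedron becomes nondegenerate. Its vertices correspond to $\binom{m+n-2}{m-1}$ spanning trees, which can be listed by dual pivoting in polynomial time per tree. For any nonnegative row and column sums with equal totals, one of these trees supports a plan optimal for $c^c$.

A \emph{candidate} is a subset $F$ of the edges of a listed tree that covers all customers. In a spanning tree, the degrees of the customers satisfy $\sum_j(\deg j-1)=m-1$. So the number of candidates in one tree is
$$
\prod_j\bigl(2^{\deg j}-1\bigr)\leq\prod_j3^{\deg j-1}=3^{m-1}.
$$
Let $\Rob_F$ be the polytope of admissible plans that vanish outside $F$. Accept $F$ if $\Rob_F\neq\emptyset$ and, for each $c\in\iv{c}$, some prices satisfy the inequalities in \eqref{dual} with equality on $F$. Then $\Rob_F\subseteq\Rob$.

In the second condition, we may fix the costs outside $F$ at their lower bounds. If a customer lies on only one edge of $F$, we may fix the cost of that edge at its upper bound. These are the hardest choices for keeping the suppliers prescribed by $F$ best. At most $2(m-1)$ costs remain, and by convexity it is enough to try their endpoints. Thus $F$ is tested by at most $4^{m-1}+1$ linear programs, which gives the running time.

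Now let $x\in\Rob$. Choose a plan $x'$ with the same sums that is optimal for $c^c$ and supported by a listed tree. By Lemma~\ref{lemMid}, the whole segment from $x$ to $x'$ lies in $\Rob$. The support $F$ of $x'$ covers all customers since $\ul{b}>0$, and it is accepted since $x'$ is robust. Hence every component of $\Rob$ contains the convex set $\Rob_F$ of some accepted candidate. This proves both the correctness of the method and the bound on components.
\end{proof}

\subsection{Lower bounds}

We show that the dependence on $m$ in the exponent is necessary, both for the running time and for the number of components. The two results share one construction.

Take suppliers $1,\dots,K$ and one or two \emph{base} suppliers, at least three suppliers in total. For $N\geq1$ define
$$
\theta_0:=0,\qquad \gamma_r:=\theta_{r-1}+\kappa,\quad \theta_r:=\kappa\gamma_r-1,\quad r=1,\dots,N.
$$
Then $\theta_0<\dots<\theta_N$, and these numbers have $O(N)$ bits. The bounds in \eqref{bounds} are $0$ between base suppliers and $\theta_N$ otherwise, so the base suppliers have a common price $\pi_0$.

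For each $k=1,\dots,K$ and each \emph{level} $r=1,\dots,N$, take at least two links, each joining a base supplier to $k$. Their cost is $[\gamma_r,\kappa\gamma_r]$ from the base end and $[1,\kappa]$ from $k$. In \eqref{link}, the difference $\pi(k)-\pi_0$ is therefore compared with a value $d$ ranging over $[\theta_{r-1},\theta_r]$. Finally, add the home customers.

\begin{lemma}\label{lemLadder}
A plan with positive sums is optimal for all $c\in\iv{c}$ if and only if each home customer is served only by its own supplier and there are $r_1,\dots,r_K\in\{0,\dots,N\}$ with the following property. A link of $k$ is served only by its base end if its level is at most $r_k$, and only by $k$ otherwise.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lemHome}. For a plan of the stated form, the prices $\pi_0=0$ and $\pi(k)=\theta_{r_k}$ satisfy \eqref{bounds} and \eqref{link} in every scenario.

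Conversely, let the plan be optimal for all $c$. Suppose that a link of $k$ of level $r$ is served by its base end. Then no other link of $k$ of a level $r'\leq r$ is served by $k$, since a suitable scenario would require
$$
\theta_r\leq\pi(k)-\pi_0\leq\theta_{r'-1}.
$$
Let $r_k$ be the highest level at which a link $j$ of $k$ is served by its base end, and let $r_k:=0$ if there is none. All other links of $k$ of levels at most $r_k$ are served only by their base ends. One of them has level $r_k$, so by the same argument $j$ is not served by $k$ either.
\end{proof}

In the $K$-SUM problem we are given $K$ lists of integers and a target $T$, and we ask whether one can pick a number from each list so that their sum is $T$. It is W[1]-hard with parameter $K$ \cite{DowFel1995}. Under ETH it has no algorithm running in time $f(K)\,\mathit{size}^{o(K)}$, where $f$ is any computable function and $\mathit{size}$ is the input length \cite{PatWil2010}.

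\begin{proposition}\label{propW}
For transportation problems with precision $\delta$, tolerance $\tau$ and no uncertain edges, with data written in binary, the existence problem is W[1]-hard with parameter $m$. Under ETH it cannot be solved in time $f(m)\,\mathit{size}^{o(m)}$.
\end{proposition}

\begin{proof}
After shifting and padding, we may assume that $T\geq0$ and that the lists are $0=\sigma_{k0}<\dots<\sigma_{kN}$ with $N\geq1$. Use two base suppliers $0$ and $0'$, so that $m=K+2$. For each $k$ and $r$, take one link to $0$ and one to $0'$, both with nominal amount $\sigma_{kr}-\sigma_{k,r-1}$. The supplier $k$ and its home customer have nominal amount $2D\sigma_{kN}$. By \eqref{ineqD}, this supplier can ship an extra $4\sigma_{kN}$, which is more than all its links can receive. The home customers of $0$ and $0'$ have nominal amount $1$. The nominal amounts of $0$ and $0'$ are chosen so that
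$$
\ol{a}_0=(1-\tau)(1+T),\qquad \ul{a}_{0'}=(1+\tau)(1+T).
$$

In a plan described by Lemma~\ref{lemLadder}, the customers of each base supplier have total nominal amount $S:=1+\sum_k\sigma_{kr_k}$. If the plan is admissible, then $(1-\tau)S\leq\ol{a}_0$ and $(1+\tau)S\geq\ul{a}_{0'}$, so $S=1+T$. Conversely, let $S=1+T$ for some $r_1,\dots,r_K$. Give the lowest demands to the customers of $0$, the highest demands to those of $0'$, and the nominal demands to the rest. The resulting plan is admissible. Hence a robust plan exists exactly when the $K$-SUM instance is solvable, and the construction takes polynomial time.
\end{proof}

\begin{proposition}\label{propComp}
Let $m\geq3$ and $n\geq3m-2$. There is an $m\times n$ transportation problem with precision $\delta$, tolerance $\tau$ and no uncertain edges for which $\Rob$ has exactly
$$
\left(\left\lfloor\frac{n-m}{2m-2}\right\rfloor+1\right)^{m-1}
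$$
components. Thus, for each fixed $m\geq3$, the largest number of components in the setting of Proposition~\ref{propAlg} is $\Theta(n^{m-1})$.
\end{proposition}

\begin{proof}
Use one base supplier, $K:=m-1$ and $N:=\lfloor(n-m)/(2m-2)\rfloor$. Distribute $n-m$ links so that there are at least two for each $k$ and each level. Give the links nominal amount $1$, and give all suppliers and home customers nominal amount $nD$. Then every choice of $r_1,\dots,r_K$ in Lemma~\ref{lemLadder} has an admissible plan, and these plans form a convex polytope. Different choices give disjoint polytopes, because all demands are positive. So $\Rob$ has $(N+1)^K$ components. The upper bound is in Proposition~\ref{propAlg}.
\end{proof}

For comparison, the bound on convex pieces in \cite[Section~2.3]{Hla2016} allows $\binom{mn}{\lfloor mn/2\rfloor}$ components, which is exponential in $n$ for every $m$.

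\section{Conclusion}

The existence of a robust optimal solution is $\Stwo$-complete, and this is so already for transportation problems with $10\%$ intervals. A single uncertain cost or edge suffices for NP-completeness and for an arbitrary homotopy type of the solution set. A fixed number of suppliers makes the problem polynomial when demands are positive and all edges are certain, but under ETH the degree of the polynomial must grow linearly with that number.

Two questions remain open. The instances of Proposition~\ref{propW} have many uncertain costs and exponentially large numbers. Is the problem fixed-parameter tractable in the number of suppliers when only one cost is uncertain? Further, Propositions~\ref{propAlg} and~\ref{propComp} determine the largest number of components, for $n\geq3m-2$, only up to a factor exponential in $m$. What is its exact value?

\end{document}
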